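# Small function graph transformers approximate exactly the operators computable in small space

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a softmax transformer must be to approximate a given operator on a set of Hölder functions. For transformers acting on graph measures, the least size achieving accuracy $\varepsilon$, plus $\log(1/\varepsilon)$, is polynomially equivalent to the memory that an algorithm needs to evaluate the operator at one point. The upper bound uses one head per layer and also holds on noisy, non-uniform point clouds. Depth has a similar description: up to an additive constant, the number of attention layers equals the number of nested summations needed.

Consequently, $(\log(1/\varepsilon))^{O(1)}$ parameters suffice for Darcy flow and wave propagation with merely Hölder coefficients, for flows of Lipschitz fields, and for a convex Hamilton–Jacobi equation. For Darcy flow, Fourier neural operators, DeepONets and linear attention need a power of $1/\varepsilon$. After one sign is changed in the Hamilton–Jacobi equation, polylogarithmic size is possible if and only if every polynomial-time problem can be solved in polylogarithmic space.

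## 1 Introduction

This paper asks which operators between function spaces can be approximated by *small* transformers. We use the framework of Furuya, Mis, Dokmanić, de Hoop and Lassas (2026). A function $h$ on $\Omega=[0,1]^d$ enters the network as its graph measure or as an empirical measure of tokens,
$$
\gamma_h=(\mathrm{id},h)_\#\lambda_\Omega\qquad\text{or}\qquad \frac1N\sum_{j=1}^N\delta_{(x_j,h(x_j))},
$$
where $\lambda_\Omega$ is Lebesgue measure. Those authors prove universality, and leave open rates, sample complexity, the choice of tokens and the role of depth.

All standard architectures for operator learning are universal, so universality gives no reason to prefer attention. Worst-case rates over smoothness classes of operators are too slow to give one either. What is needed is the cost of each individual operator.

Suppose that $h$ is stored in a read-only table. Let $\mathrm{Space}_A(\varepsilon)$ be the number of bits of program and working memory needed to compute one value $A(h)(x)$ to accuracy $\varepsilon$. Let $\mathrm{Size}_A(\varepsilon)$ be the least size of a transformer with that accuracy. We prove, for every operator $A$,
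$$
\mathrm{Size}_A(5\varepsilon)\le \mathrm{poly}\big(\mathrm{Space}_A(\varepsilon)\big),\qquad
\mathrm{Space}_A(2\varepsilon)\le \mathrm{poly}\big(\mathrm{Size}_A(\varepsilon),\log(1/\varepsilon)\big).\tag{1}
$$
The memory can be exponentially smaller than the computational mesh, because intermediate values can be recomputed when they are needed. The table shows what this means for some solution operators.

| Equation | Transformers of size $(\log(1/\varepsilon))^{O(1)}$ |
|---|---|
| Darcy flow, Hölder coefficient | exist, with five attention layers |
| Wave equation, Hölder coefficient | exist |
| Flow of a Lipschitz field | exist, but need unbounded depth unless $\mathsf{PSPACE}=\mathsf{CH}$ |
| $u_t=\lvert u_{x_1}\rvert+\lvert u_{x_2}\rvert+h$ | exist |
| $u_t=\lvert u_{x_1}\rvert-\lvert u_{x_2}\rvert+h$ | exist if and only if $\mathsf P\subseteq\mathsf{polyL}$ |

Here $\mathsf{CH}$ is the counting hierarchy, and $\mathsf{polyL}$ is the class of languages decidable in polylogarithmic space. Both complexity statements in the table are believed to be false.

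**Prior work.** Universality of attention on measures and on functions is due to Furuya, de Hoop and Peyré (2025), Calvello et al. (2025) and Furuya et al. (2026). Cole, Nelsen and Furuya (2026) bound the sampling error of a fixed transformer. Yan et al. (2026) obtain algebraic rates in the model size for transformer operator networks.

For other neural operators, Lanthaler and Stuart (2023) prove exponential lower bounds over smoothness classes. Algebraic rates are known for particular equations (Kovachki, Lanthaler and Mishra, 2021; Chandramoorthy, Sanz-Alonso and Waniorek, 2026), and exponential rates for elliptic equations with analytic coefficients (Marcati and Schwab, 2023). Closest to our Darcy example, Heiß, Gühring and Eigel (2023) emulate multigrid with polylogarithmically many weights, using convolutional networks tied to a regular grid. Brugiapaglia, Franco and Nelsen (2026) survey the field and ask for relevant classes of operators with algebraic sample complexity.

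Transformers on discrete strings have been related to parallel computation by Sanford, Hsu and Telgarsky (2024) and by Merrill and Sabharwal (2025), whose padding tokens serve as processors. The equivalence of parallel time and sequential space goes back to Savitch (1970) and Pratt and Stockmeyer (1976), and we use their repeated squaring. Our model of computation is a nonuniform version of those of Ko and Friedman (1982) and Kawamura and Cook (2012). In those models, integration and Poisson's equation correspond to counting (Friedman, 1984; Kawamura, Steinberg and Ziegler, 2017). Lipschitz ordinary differential equations are complete for polynomial space (Kawamura, 2010), and matrix powering solves smooth linear evolution equations in polynomial space (Koswara et al., 2023).

### Our contributions

**1. Size is equivalent to space.** We prove (1) with no assumption on the operator. The resulting transformers tolerate noise and very uneven sampling (Theorem 1).

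**2. Depth is equivalent to nested summation.** At polynomial cost in size, $L$ attention layers give $L$ nested sums, and $k$ nested sums give $k+4$ attention layers (Theorem 2).

**3. An exponential advantage at low regularity.** Four solution operators have transformers of polylogarithmic size that use polynomially many tokens. Least squares learns them at a nearly parametric rate. For Darcy flow we also attain the optimal number of tokens, and prove an exponential separation from architectures of finite rank (Theorems 3 and 4, Corollary 1).

**4. Limits.** We give a well-posed equation that needs depth, and another that needs size, unless complexity classes collapse (Theorem 5).

## 2 Tokenizations and function graph transformers

Fix $0<s\le1$, and let $|\cdot|$ denote the maximum norm. Let
$$
\mathcal K\subset\{h:\Omega\to[-1,1]\ :\ |h(x)-h(x')|\le|x-x'|^s\}
$$
be any set and $A:\mathcal K\to C(\Omega)$ any map. Throughout, $0<\varepsilon<1/10$ and
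$$
n=\lceil\log_2(1/\varepsilon)\rceil .
$$
Constants $c,C$ and polynomials may depend on $d$, $s$, the universal machine of Section 3 and, in Section 5, the equation.

**Definition 1.** A probability measure $\mu$ on $\Omega\times[-2,2]$ is a *$\delta$-tokenization* of $h$ if it is supported in $\{|y-h(x)|\le\delta^s\}$ and every closed cube of side $\delta$ in $\Omega$ carries mass at least $e^{-d/\delta}$.

The graph measure is a $\delta$-tokenization for every $\delta\le1$. So is the empirical measure of any $N\le e^{d/\delta}$ samples that meet every cube of side $\delta$, however unevenly they are spread. A grid of $O(\delta^{-d})$ points is enough.

**Definition 2.** A *function graph transformer* $T$ with $L$ attention layers consists of ReLU multilayer perceptrons (MLPs) $F_0,\dots,F_L$, of any depth and width, and finitely many heads $(Q,K,V)$ in each layer. Given $\mu$, the states of a token $\xi=(x,y)$ are
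$$
z_0(\xi)=F_0(\xi),\qquad z_\ell(\xi)=F_\ell\big(z_{\ell-1}(\xi),\mathrm{Att}^1_\ell(\xi),\dots,\mathrm{Att}^H_\ell(\xi)\big),
$$
where each head has the form
$$
\mathrm{Att}_\ell(\xi)=\frac{\int e^{\langle Qz_{\ell-1}(\xi),Kz_{\ell-1}(\xi')\rangle}\,Vz_{\ell-1}(\xi')\,d\mu(\xi')}{\int e^{\langle Qz_{\ell-1}(\xi),Kz_{\ell-1}(\xi')\rangle}\,d\mu(\xi')}.
$$
The output is the function $T(\mu)(x)=z_L(x,0)$. The transformer has *size* at most $S$ if its matrices and biases have at most $S$ entries in total, each a real number of modulus at most $2^S$.

This is the architecture of Furuya et al. (2026), with unrestricted widths and with the skip and output matrices absorbed into the MLPs. We say that $T$ has *accuracy* $\varepsilon$ if
$$
\sup_{h\in\mathcal K}\|T(\gamma_h)-A(h)\|_\infty\le\varepsilon .
$$
The least size of such a transformer is $\mathrm{Size}_A(\varepsilon)$. *Accuracy $\varepsilon$ on $\delta$-tokenizations* means the same bound with $\gamma_h$ replaced by any $\delta$-tokenization of $h$.

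## 3 Space and summation complexity of operators

Let $\omega$ range over the closed dyadic cubes of side $2^{-q}$ in $\Omega$, with centers $x_\omega$. A *$q$-table* of $h$ is an array $(Y_\omega)$ of multiples of $2^{-q}$ such that $|Y_\omega-h(x_\omega)|\le2^{1-q}$.

A procedure *evaluates $A$ to accuracy $\varepsilon$* if, given $\omega$ and access to any $q$-table of any $h\in\mathcal K$, it returns a number within $\varepsilon$ of $A(h)(x)$ for all $x\in\omega$. Numbers are written in two's complement fixed-point notation.

Fix a universal Turing machine with random access to a read-only table. We assume that it simulates any other such machine with constant-factor overhead in space.

**Definition 3.** $\mathrm{Space}_A(\varepsilon)$ is the least $\sigma\ge n$ such that, for some $q\le\sigma$, a program of at most $\sigma$ bits evaluates $A$ to accuracy $\varepsilon$ using at most $\sigma$ tape cells. The output is counted and the table is not.

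There is no restriction on the running time. To describe depth we use a second model.

**Definition 4.** A *summation scheme* with $k$ levels and size $\sigma$ consists of a resolution $q\le\sigma$ and Boolean circuits $G_0,\dots,G_k$ with at most $\sigma$ wires in total. Each circuit outputs a number. The input of $G_k$ is $\omega$, and the input of every other circuit is a pair $(a,w)$ of bit strings. The circuits may contain two kinds of oracle gates:

- a *table gate* returns the table entry at a given address;
- in $G_j$ with $j\ge1$, a *summation gate* returns $\sum_wG_{j-1}(a,w)$ on input $a$.

A sum may have exponentially many terms. Schemes of polynomial size with boundedly many levels are the nonuniform counting hierarchy of Wagner (1986), with the table as an oracle.

## 4 Direct and inverse approximation theorems

The results of this section are proved in Appendix C.

**Theorem 1.** *Let $A:\mathcal K\to C(\Omega)$ be any operator.*

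1. *If $\sigma=\mathrm{Space}_A(\varepsilon)$ is finite, there is a transformer of size $\mathrm{poly}(\sigma)$, with one head per layer, that has accuracy $5\varepsilon$ on $\delta$-tokenizations for some $\delta\ge2^{-C\sigma}$.*
2. *$\mathrm{Space}_A(2\varepsilon)\le\mathrm{poly}(\mathrm{Size}_A(\varepsilon),n)$.*

*The polynomials do not depend on $A$ or $\mathcal K$.*

Thus transformers of size $S$ reach error $\exp(-S^c)$, for some $c>0$ and all large $S$, exactly when $A$ can be evaluated to $n$ bits in space polynomial in $n$. They converge at some algebraic rate exactly when the space is polynomial in $1/\varepsilon$.

Applying both parts shows that discretization invariance costs only a polynomial increase in size. A transformer that is accurate on graph measures can be replaced by one that is accurate on all $\delta$-tokenizations, for a suitable $\delta$, including those far from $\gamma_h$ in Wasserstein distance.

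**Theorem 2.** *Let $A:\mathcal K\to C(\Omega)$ be any operator.*

1. *If a scheme with $k$ levels and size $\sigma\ge n$ evaluates $A$ to accuracy $\varepsilon$, then a transformer with $k+4$ attention layers and size $\mathrm{poly}(\sigma)$ has accuracy $5\varepsilon$.*
2. *If a transformer with $L$ attention layers and size $S$ has accuracy $\varepsilon$, then a scheme with $L$ levels and size $\mathrm{poly}(S,n)$ evaluates $A$ to accuracy $2\varepsilon$.*

In the direct statements, the digits of a token's position form an address. The tokens then act as exponentially many processors sharing one program.

The main difficulty is that a continuous network cannot round real numbers, whereas the program needs exponentially many values of $h$ rounded consistently. We run it for exponentially many shifts of the rounding grid at once and average the results. Tokens whose positions cannot be rounded are suppressed through their keys.

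Small size also gives a bound on the number of training examples.

**Corollary 1.** *Suppose a transformer of size $S$ has accuracy $\varepsilon$ on $\delta$-tokenizations. Let $(h,\mu,x,Z)$ have any law such that $h\in\mathcal K$, $\mu$ is a $\delta$-tokenization of $h$, $|Z|\le B$, and $\mathbb E[Z\mid h,\mu,x]=A(h)(x)$. There is a finite set of transformers, depending only on $d,S,n,B$, over which the least-squares fit $\widehat T$ to $m$ independent copies of $(\mu,x,Z)$ satisfies*
$$
\mathbb E\,|\widehat T(\mu)(x)-A(h)(x)|^2\le C\varepsilon^2+\frac{B^2\,\mathrm{poly}(S,n)}{m}.
$$

Taking $\varepsilon=m^{-1/2}$ gives risk $(\log m)^{O(1)}/m$ for every operator computable in space polynomial in $n$, under any input distribution.

## 5 Expressibility results for solution operators

### 5.1 Equations with transformers of polylogarithmic size

In this section, $\mathcal K$ consists of all functions in the Hölder ball that are periodic in the space variables.

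**Darcy flow and waves.** Let $d\in\{2,3\}$, $\mathcal L_h=-\nabla\cdot((2+h)\nabla)$ and $f(x)=\cos2\pi x_1$. Set $A_D(h)=(1+\mathcal L_h)^{-1}f$. Set $A_W(h)=u(1,\cdot)$, where
$$
u_{tt}+\mathcal L_hu=0,\qquad u(0)=0,\quad u_t(0)=f.
$$

**Flows.** Let $d=2$, $s=1$, and fix an integer $\kappa\ge1$. Set $A_F(h)(t,x)=X(t)$, where $\dot X=\kappa h(t,X)$ and $X(0)=x$.

**Hamilton–Jacobi equations.** Let $d=3$. Let $A_\pm(h)$ be the viscosity solution of
$$
u_t=|u_{x_1}|\pm|u_{x_2}|+h(t,x_1,x_2),\qquad u(0)=0.
$$

The three theorems below are proved in Appendix D.

**Theorem 3.** *Each of $A_D,A_W,A_F,A_+$ has transformers of size $\mathrm{poly}(n)$, with one head per layer, that have accuracy $\varepsilon$ on $\delta$-tokenizations for some $\delta\ge\varepsilon^C$. For $A_D$, size $\mathrm{poly}(n)$ also suffices for each of the following:*

1. *$L^2$ error at most $\varepsilon$ on $\delta$-tokenizations with $\delta\ge c\varepsilon^{1/s}$, and hence from $O(\varepsilon^{-d/s})$ tokens;*
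2. *accuracy $\varepsilon$ on graph measures with five attention layers.*

### 5.2 Comparison with architectures of finite rank

Say that a model $\Psi$ has *bottleneck $W$* if
$$
\Psi(h)(x)=\Phi\big(x,h(x),e(h)\big)
$$
for a continuous map $e:\mathcal K\to\mathbb R^W$ and an arbitrary function $\Phi$.

For a Fourier neural operator (Li et al., 2021), $e(h)$ lists the retained Fourier coefficients of all layers. For a DeepONet (Lu et al., 2021), it is the output of the branch network. For linear attention (Cao, 2021), it lists the key–value integrals and normalizers of all layers. With the usual parametrizations, $W$ is at most polynomial in the number of parameters.

**Theorem 4.** *Every model with bottleneck $W\ge1$ satisfies*
$$
\sup_{h\in\mathcal K}\|\Psi(h)-A_D(h)\|_\infty\ge cW^{-(1+s)/d}.
$$
*Every method that sees $h$ only at $N\ge1$ fixed points has worst-case $L^2$ error at least $cN^{-s/d}$ for $A_D$.*

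These architectures therefore need a power of $1/\varepsilon$ parameters, whatever their depth, weights and continuous activations. The second statement shows that the number of tokens in Theorem 3(1) is optimal.

### 5.3 Equations that need depth or size

**Theorem 5.** *Let $s=1$.*

1. *Let $\kappa$ be a sufficiently large constant. If $A_F$ has transformers of accuracy $\varepsilon$ and size $\mathrm{poly}(n)$ whose number of attention layers is bounded independently of $\varepsilon$, then $\mathsf{PSPACE}=\mathsf{CH}$.*
2. *The bound $\mathrm{Size}_{A_-}(\varepsilon)\le\mathrm{poly}(n)$ holds for all $\varepsilon$ if and only if $\mathsf P\subseteq\mathsf{polyL}$.*

Both $A_+$ and $A_-$ are $1$-Lipschitz in the supremum norm, so stability does not distinguish them. The first is the value of a control problem, whose time steps can be composed in parallel. The second is the value of a game, which can encode any sequential computation.

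## 6 Conclusions

Up to polynomial factors, the size that a function graph transformer needs is the memory needed to evaluate the operator. Its depth counts nested summations. This yields exponential convergence for several solution operators on rough inputs, and identifies a stable equation for which such convergence should not be expected.

We have not optimized the polynomial exponents. In general the constructions use $2^{O(\sigma)}$ tokens, since the tokens serve as memory. They involve large internal gains, and we make no claim that gradient training finds them. Their attention scores depend only on positions, so Theorem 4 does not separate transformers from multiscale convolutional networks. The negative consequences of Theorem 5 are conditional, and part 2 shows that for $A_-$ this cannot be avoided without settling an open problem in complexity theory.

## A Basic notions

Write $\mathrm{clip}(u)=\min(1,\max(0,u))$. The size of an MLP is defined as for a transformer. An MLP of size $S$ is $2^{\mathrm{poly}(S)}$-Lipschitz. MLPs of polynomial size compute sums, maxima, minima and, on Boolean inputs, Boolean circuits exactly. Multiplication on $[-2^b,2^b]^2$ can be approximated within $2^{-b}$ in size $\mathrm{poly}(b)$ (Yarotsky, 2017).

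The first lemma is the usual digit extraction (Bartlett, Maiorov and Meir, 1998).

**Lemma 1.** *Let $0<\theta\le1/4$. An MLP of size $\mathrm{poly}(r,\log(1/\theta))$, with values in $[0,1]^r$, returns the binary digits of $\lfloor u\rfloor$ for all $u\in[0,2^r]$ with $\mathrm{dist}(u,\mathbb Z)\ge\theta$. An MLP of size $\mathrm{poly}(r)$ computes $\mathrm{dist}(u,\mathbb Z)$ on $[0,2^r]$.*

*Proof.* The leading digit is $b=\mathrm{clip}((u-2^{r-1})/\theta)$. Replace $u$ by $u-2^{r-1}b$ and repeat. For the distance, apply $u\mapsto\min(u,2^j-u)$ for $j=r,\dots,0$. These maps preserve the distance to $\mathbb Z$, and the final value lies in $[0,1/2]$. ∎

**Lemma 2.** *Let $T$ have size $S$. Let $\mu,\tilde\mu$ be the laws of two random tokens in $\Omega\times[-2,2]$ that are always within $\eta\le1$ of each other, and let $|x-\tilde x|\le\eta$. Evaluate $T(\tilde\mu)(\tilde x)$ with every weight changed by at most $\eta$, and with errors of at most $\eta$ in the output of each head and each MLP. The result is within $2^{\mathrm{poly}(S)}\eta$ of $T(\mu)(x)$.*

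*Proof.* A head returns an average of its values, so all states in both evaluations are bounded by $2^{\mathrm{poly}(S)}$.

Suppose the scores of a head move along $a+tb$. The $t$-derivative of its output is the covariance of $b$ and the values under the attention distribution. It is at most $\sup|b|\sup|Vz|$, however large $a$ is.

Hence, if corresponding states differ by at most $e$ before a layer, they differ by at most $2^{\mathrm{poly}(S)}(e+\eta)$ after it. There are at most $S$ layers. ∎

## B Transformers execute array programs

Let $\delta=2^{-r-1}$. Divide $\Omega$ into *cells* of side $2\delta$. They have binary addresses $i\in\{0,1\}^{rd}$ and centers $c_i$.

An *array program* $\Pi$ starts from $v_0(i)=y_i\in[-2,2]$ and performs steps
$$
v_\ell(i)=F_\ell\big(i,v_{\ell-1}(i),w_1,\dots,w_H\big).
$$
Here $F_\ell$ is an MLP and $v_\ell(i)$ is a vector of real registers. Each argument $w$ is specified by a Boolean circuit $a$ and a set $I$ of bit positions. It is the mean of $v_{\ell-1}(j)$ over the addresses $j$ that agree with $a(i)$ on $I$. If $I$ contains all positions, we call $w$ a *read*.

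The output $\Pi(y)_i$ is one register after the last step. The size of $\Pi$ is $rd$ plus the sizes of its MLPs and circuits.

Sums, means and maxima over part of the address can be computed by reads alone: for each bit in turn, combine the pairs of cells that differ in that bit. Every program can therefore be rewritten, at polynomial cost, so that each step has a single argument $w$, which is a read. We call such a program *simple*.

**Lemma 3.** *Let $\Pi$ have size $S$ and $L$ steps. There is a transformer $T$ of size $\mathrm{poly}(S,n)$, with $L+2$ attention layers, that has the following property. For $h\in\mathcal K$ and $\mu=\gamma_h$, there is an array $y$ with $|y_i-h(c_i)|\le2\delta^s$ such that, for all $x\in\Omega$,*
$$
\mathrm{dist}\Big(T(\mu)(x),\ \mathrm{conv}\{\Pi(y)_i:\ |c_i-x|_2\le2\sqrt d\,\delta\}\Big)\le\varepsilon .
$$
*If $\Pi$ is simple, then $T$ has one head per layer and the property holds for every $\delta$-tokenization $\mu$ of $h$.*

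*Proof.* **Step 1: Addresses.** The first MLP applies Lemma 1 with $\theta=1/8$ to the coordinates of $2^rx$. It obtains $b(x)\in[0,1]^{rd}$ and
$$
g(x)=\max_k\mathrm{clip}\big(2-8\,\mathrm{dist}(2^rx_k,\mathbb Z)\big).
$$
Let $U_i$ be the part of cell $i$ where $g<1$. Then $b=i$ on $U_i$. Moreover $g=0$ on the *core* of the cell, the concentric cube of side $\delta$. All layers retain $x$, $b(x)$, $g(x)$ and the constant $1$.

**Step 2: Heads.** Put $\beta=d/\delta+\beta_0$, where $\beta_0>0$ is chosen below. To implement an argument $(a,I)$, let the preceding MLP compute $a=a(b(x))$, and use the score
$$
-\beta\Big(\sum_{k\in I}\big(a_k+b_k(x')-2a_kb_k(x')\big)+g(x')\Big).
$$
This is bilinear in the two states. For $x\in U_i$, the sum equals $\sum_{k\in I}|a_k(i)-b_k(x')|$.

Call $j$ *matching* if it agrees with $a(i)$ on $I$. The score is $0$ on matching cores and at most $-\beta$ outside the matching sets $U_j$. A core has mass at least $e^{-d/\delta}$. Thus the attention weight outside the matching sets is at most $e^{-\beta_0}$.

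For a read there is one matching set. For $\mu=\gamma_h$, all matching sets receive the same weight, because $g$ is periodic.

**Step 3: Execution.** The first attention layer uses $a(i)=i$, all bit positions, and the token values $y$. Define
$$
y_i=\int_{U_i\times\mathbb R}y\,e^{-\beta g}\,d\mu\Big/\int_{U_i\times\mathbb R}e^{-\beta g}\,d\mu .
$$
Then $|y_i-h(c_i)|\le2\delta^s$. The next $L$ layers implement the steps of $\Pi$.

The registers of all tokens, including those outside every $U_i$, are bounded by some $B=2^{\mathrm{poly}(S)}$ independent of $\beta$. We may assume that $B$ also bounds the Lipschitz constants of the MLPs. Let $e_\ell$ bound the difference between $v_\ell(i)$ and the registers of any token in $U_i$. By Step 2,
$$
e_0\le2Be^{-\beta_0},\qquad e_\ell\le B(e_{\ell-1}+2Be^{-\beta_0}).
$$
Hence $e_L\le2^{\mathrm{poly}(S)}e^{-\beta_0}$.

**Step 4: Output.** From $b(x')$, compute $c'\in[0,1]^d$ and $\nu'\in[0,d]$ that equal $c_j$ and $|c_j|_2^2$ on $U_j$. The last head takes the output register as its value and uses the score
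$$
\beta\delta^{-2}\big(2\langle x,c'\rangle-\nu'-6d\,g(x')\big).
$$
Subtracting $\beta\delta^{-2}|x|_2^2$ does not affect the softmax. After this subtraction, the score is at least $-\beta d$ on the core of a cell containing $x$. It is at most $-4\beta d$ where $g=1$, and also on every $U_j$ with $|c_j-x|_2>2\sqrt d\,\delta$.

These last two regions therefore receive weight at most $e^{-\beta_0}$. This holds for every $x\in\Omega$. A choice $\beta_0=\mathrm{poly}(S,n)$ gives the claim, and all weights are at most $2^{\mathrm{poly}(S,n)}$. ∎

## C Proofs in Section 4

### C.1 The inverse statements

Let $T$ have size $S$, accuracy $\varepsilon$ and $L$ attention layers. Given a $q$-table, replace each token $(x,h(x))$ with $x\in\omega$ by $(x_\omega,Y_\omega)$. This moves it by at most $3\cdot2^{-qs}$. Move the query to the center of its cube, round the weights to multiples of $2^{-q}$, and compute heads and MLPs within $2^{-q}$. By Lemma 2, some $q=\mathrm{poly}(S,n)$ changes the output by at most $\varepsilon$.

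Each head is now a softmax over $2^{qd}$ tokens. Its scores $a_{\omega'}$ and values $v_{\omega'}$ have $\mathrm{poly}(S,n)$ bits. Find the largest score $a_*$ by binary search, using the sums $\sum_{\omega'}\mathbf 1[a_{\omega'}\ge t]$. Then compute
$$
\sum_{\omega'}e^{a_{\omega'}-a_*}v_{\omega'}\qquad\text{and}\qquad\sum_{\omega'}e^{a_{\omega'}-a_*}.
$$
The second sum is at least $1$. It is therefore enough to evaluate each term to $\mathrm{poly}(S,n)$ bits, which takes polynomial time.

Define circuits $Z_\ell$ that map a token index to its state after $\ell$ attention layers. The circuit $Z_0$ uses a table gate. For $\ell<L$, let $G_\ell(a,w)$ return a summand of one of the sums above. Here $w=\omega'$, and $a$ specifies the querying token, the sum, and the number $t$ or $a_*$. The circuit $G_\ell$ contains two copies of $Z_\ell$.

The circuit $Z_{\ell+1}$ accesses the previous layer only through sums of $G_\ell$. It obtains the token's own previous state as a sum with one nonzero term. Thus every circuit has size $\mathrm{poly}(S,n)$. Taking $G_L$ to be $Z_L$ at the query proves Theorem 2(2).

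A scheme can be evaluated recursively, keeping for each level only the wire values, a counter and a running sum. This uses space polynomial in its size. Taking the description of the scheme as the program proves Theorem 1(2). ∎

### C.2 The direct statements

Consider a machine or a scheme with parameters $q\le\sigma$. Write $O(Y,\omega)$ for its output, so that $|O|\le2^\sigma$. Choose $r=O(\sigma)$ so large that
$$
3\delta^s\le2^{-q},\qquad 2\sqrt d\,\delta<2^{-q},
$$
and that addresses have room for the fields used below. Unused address bits are set to zero.

**Step 1: Rounding.** Let $y$ be an array as in Lemma 3. Let $y_\omega$ be its entry at a fixed cell touching $x_\omega$. Then $|y_\omega-h(x_\omega)|\le2^{-q}$. Put $R=2^{qd+2\sigma+n+1}$ and
$$
Y^t_\omega=2^{-q}\lfloor2^qy_\omega+t/R\rfloor,\qquad t=0,\dots,R-1.
$$
Each $Y^t$ is a $q$-table of $h$. Shifted grids are used for a related purpose, in fixed dimension, by Lu, Shen, Yang and Zhang (2021).

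Call $t$ *regular* if $\mathrm{dist}(2^qy_\omega+t/R,\mathbb Z)\ge1/(2R)$ for all $\omega$. Each $\omega$ excludes at most one $t$. The fraction of irregular shifts is therefore at most $2^{-2\sigma-n-1}$. For regular $t$, Lemma 1, applied after adding an integer offset, computes the bits of $Y^t_\omega$ exactly from $y_\omega$ and $t$.

We construct a program of size $\mathrm{poly}(\sigma)$ whose output at every cell inside $\omega$ is
$$
\frac1R\sum_tO_t(\omega),\quad\text{where } O_t(\omega)=O(Y^t,\omega)\text{ for regular }t\text{ and }|O_t(\omega)|\le2^{2\sigma}\text{ for all }t.\tag{2}
$$

**Step 2: Machines.** A configuration has $b=O(\sigma)$ bits. It determines the address of one table bit, and together with that bit it determines the next configuration. Both maps have circuits of size $\mathrm{poly}(\sigma)$. Let each halting configuration be its own successor.

Using one read, cell $(t,u,u')$ computes $E_t(u,u')$. For regular $t$, this is the indicator that $u'$ follows $u$ with table $Y^t$. Now perform the update
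$$
E_t(u,u'')\leftarrow\max_{u'}\min\big(E_t(u,u'),E_t(u',u'')\big)
$$
$b$ times, using the cells $(t,u,u',u'')$. Each update takes $O(\sigma)$ steps.

A halting computation makes at most $2^b$ moves. So, for regular $t$, the row of the initial configuration for $\omega$ now has a single $1$, at the final configuration. Extract each bit of the output by a maximum over this row. Truncate the resulting number to $[-2^\sigma,2^\sigma]$, average over $t$, and let the cells inside $\omega$ read the result. This gives (2), and we make the program simple.

**Step 3: Schemes.** Use cells $(t,a,w,\tau)$, where $\tau$ lists proposed answers for all oracle gates of one circuit. In step $j=0,\dots,k$, the cell runs $G_j$ on $(a,w)$ with the answers in $\tau$. For $j=k$, we take $a=\omega$ and $w$ empty. The questions asked by the gates then depend only on the address of the cell.

For a table gate with question $\omega'$, the cell reads $y_{\omega'}$ and rounds it as in Step 1. For a summation gate with question $a'$, it takes the sum of the previous step's register over the cells $(t,a',\cdot,\cdot)$. This sum is a mean times a known power of two.

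The cell stores the output of $G_j$ if all these values agree with $\tau$, and zero otherwise. Equality of two multiples $u,u'$ of $2^{-\sigma}$ is tested by $\mathrm{clip}(2^\sigma|u-u'|)$. The stored number is always truncated to $[-2^\sigma,2^\sigma]$.

For regular $t$, induction on $j$ and on the order of the gates shows that exactly one $\tau$ passes the test, namely the list of true answers. Hence the sum over $(w,\tau)$ equals $\sum_wG_j(a,w)$. One final step sums over $\tau$ and averages over $t$. There are at most $2^\sigma$ lists $\tau$, so (2) holds. The program has $k+2$ steps.

**Step 4: Conclusion.** The irregular shifts change (2) by at most $2^{2\sigma+1}2^{-2\sigma-n-1}\le\varepsilon$. Thus (2) is within $2\varepsilon$ of $A(h)$ throughout $\omega$.

The oscillation of $A(h)$ on any cube is at most $2\varepsilon$. So (2) is within $4\varepsilon$ of $A(h)$ on every cube touching $\omega$. Lemma 3 now gives accuracy $5\varepsilon$, which proves Theorem 1(1) and Theorem 2(1). ∎

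### C.3 Proof of Corollary 1

By Lemma 2, rounding the weights to multiples of $2^{-S'}$, with $S'=\mathrm{poly}(S,n)$, changes the output by at most $\varepsilon$. Let $\mathcal T$ be the set of all transformers of size at most $S$ with such weights, followed by truncation to $[-B,B]$. Then $\log|\mathcal T|\le\mathrm{poly}(S,n)$, and some member has squared error at most $4\varepsilon^2$.

The expected squared error of least squares over a finite class is at most twice the best in the class plus $CB^2(1+\log|\mathcal T|)/m$ (Györfi et al., 2002, Theorem 7.1). ∎

## D Proofs in Section 5

### D.1 Proof of Theorem 3

The programs below have $O(n)$ address bits and $\mathrm{poly}(n)$ steps. A fast Fourier transform takes one read per butterfly stage and one for bit reversal. A matrix product uses one cell per triple of indices and $O(n)$ reads. Constants such as roots of unity are computed from the address by circuits.

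All exact intermediate values are at most $2^{\mathrm{poly}(n)}$, so each step amplifies small errors by at most $2^{\mathrm{poly}(n)}$. It therefore suffices to approximate products and constants to $\mathrm{poly}(n)$ bits. We make each program simple and apply Lemma 3. Constant factors in the error are absorbed by rescaling $\varepsilon$.

**Step 1: A resolvent estimate.** Let $M$ be a power of two. From the input array, form a coefficient $\tilde a$ with values in $[1,3]$ that is constant on a grid of side $1/(8M)$ and satisfies $\|\tilde a-(2+h)\|_\infty\le CM^{-s}$.

Let $P_M$ be the projection onto frequencies $|k|\le M$, and let $\mathcal L_M$ be the Galerkin operator with coefficient $\tilde a$ on its range. Put $\mathcal R=(1+\mathcal L_h)^{-1}$ and $\mathcal R_M=(1+\mathcal L_M)^{-1}P_M$. We claim that
$$
\|(\mathcal R-\mathcal R_M)g\|_{H^1}\le CM^{-s}\|g\|_{L^2}.\tag{3}
$$
Let $u=\mathcal Rg$. Subtract its equation from the translate by $e$. The energy estimate gives
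$$
\|u(\cdot+e)-u\|_{H^1}\le C\big(|e|^s\|\nabla u\|_{L^2}+\|g(\cdot+e)-g\|_{H^{-1}}\big)\le C|e|^s\|g\|_{L^2}.
$$
Average the square over $|e|\le1/M$ and apply Parseval's identity. This yields $\|u-P_Mu\|_{H^1}\le CM^{-s}\|g\|_{L^2}$. Céa's lemma and the energy estimate for the change of coefficient give (3).

**Step 2: Darcy flow.** Following Moulinec and Suquet (1998), start from zero and iterate
$$
u\leftarrow(1-2\Delta)^{-1}P_M\big(f+\nabla\cdot((\tilde a-2)\nabla u)\big).\tag{4}
$$
Since $|\tilde a-2|\le1$, this map contracts the norm $(\|u\|_2^2+2\|\nabla u\|_2^2)^{1/2}$ by a factor $1/2$. Its fixed point is $\mathcal R_Mf$, so $O(n)$ iterations suffice. Call the result $u_M$.

Take cells of side $2\delta=1/(8M)$. The map (4) involves only the frequencies $|k|\le2M$ of $\tilde a$. Their coefficients are the discrete transform of the cell values times explicit factors. The products have degree at most $3M$, so they are computed without aliasing on this grid. Each iteration thus takes $O(1)$ transforms.

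For statement (1), take $M\asymp\varepsilon^{-1/s}$ and output the cell averages of $u_M$. By Lemma 3 and Poincaré's inequality, $\|T(\mu)-u_M\|_2\le\varepsilon+C\delta\|\nabla u_M\|_2$. Together with (3), this proves (1).

For the supremum norm, output the mean of $u_M$ over the cube of side $\rho$ about $c_i$. This is a Fourier multiplier. The functions $u=A_D(h)$ are bounded in some $C^\alpha$ by the De Giorgi–Nash–Moser theorem (Gilbarg and Trudinger, 2001, Theorem 8.24). The error is therefore at most
$$
\varepsilon+C(\rho+\delta)^\alpha+\rho^{-d/2}\|u-u_M\|_2.\tag{5}
$$
Choose first $\rho$ and then $1/M$ as suitable powers of $\varepsilon$.

For statement (2), take $\tilde a$ from a $q$-table with $2^q=8M$, and expand the iterations (4) in the Fourier basis. The output becomes a single sum over sequences of $O(n)$ frequencies and cubes. Each of its $2^{O(n^2)}$ terms is a product of $O(n)$ explicit factors and truncated table entries. A circuit of size $\mathrm{poly}(n)$ computes such a term to the required precision. This is a scheme with one level, and Theorem 2(1) applies.

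**Step 3: Waves.** Let $\varphi(\lambda)=\sin\sqrt\lambda/\sqrt\lambda$. Put $\psi(t)=\varphi(1/t-1)$ for $0<t\le1$, and $\psi(0)=0$. Then $A_W(h)=\psi(\mathcal R)f$. The bounds $|\psi(t)|\le C\sqrt t$ and $|\psi'(t)|\le C/t$ show that $\psi$ is Hölder of order $1/3$.

A Hölder function of order $\alpha\in(0,1)$ satisfies $\|\psi(X)-\psi(Y)\|\le C\|X-Y\|^\alpha$ for self-adjoint $X,Y$ (Aleksandrov and Peller, 2010). By (3),
$$
\|A_W(h)-\varphi(\mathcal L_M)f\|_2\le CM^{-s/3}.
$$
Also $\|\mathcal L_hA_W(h)\|_2\le\|\mathcal L_h^{1/2}f\|_2\le C$. Since $d\le3$, the regularity theorem used in Step 2 bounds $A_W(h)$ in some $C^\alpha$. So (5) applies again.

It remains to compute $\varphi(\mathcal L_M)$. The entries of $\mathcal L_M$ are explicit multiples of Fourier coefficients of $\tilde a$. Let $X(t)=\cos(t\mathcal L_M^{1/2})$ and $Y(t)=t\varphi(t^2\mathcal L_M)$. Both have norm at most $1$ for $0\le t\le1$.

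Choose $k=O(n)$ with $4^{-k}\|\mathcal L_M\|\le1$. Compute $X(2^{-k})$ and $Y(2^{-k})$ from $O(n)$ terms of their Taylor series. Then apply
$$
X(2t)=2X(t)^2-I,\qquad Y(2t)=2X(t)Y(t)
$$
$k$ times. This takes $O(n)$ matrix products.

**Step 4: Flows.** Run Euler's method with step $2^{-q}$ on a $q$-table, rounding the state to $2q$ binary places. By Grönwall's inequality the error is $O(2^{-q})$, and $A_F(h)$ is uniformly Lipschitz. Thus $\mathrm{Space}_{A_F}(\varepsilon)=O(n)$, and Theorem 1(1) applies.

**Step 5: The convex equation.** The control representation is
$$
A_+(h)(t,x)=\max\Big\{\int_0^th(\tau,\gamma(\tau))\,d\tau:\ \gamma(t)=x,\ |\dot\gamma|\le1\Big\}.
$$
It shows that $A_+(h)$ is bounded in $C^s$.

Round an admissible path down to the lattice of spacing $1/M$ at the times $j/M$. This gives a path with increments in $\{-1,0,1\}^2/M$. Conversely, the linear interpolation of every such path is admissible. Maximizing Riemann sums over lattice paths therefore has error $O(M^{-s})$.

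These maxima are obtained from the partial products of $M$ matrices in the $(\max,+)$ semiring. Forbidden transitions may be given weight $-4$, which is never optimal. By doubling, all partial products are computed in $\log_2M$ rounds of simultaneous matrix products. Take $M\asymp\varepsilon^{-1/s}$. ∎

### D.2 Proof of Theorem 4

We use the Borsuk–Ulam argument of DeVore, Howard and Micchelli (1989). Let $u_0=A_D(0)=f/(1+8\pi^2)$. Fix an interior cube $\Omega_0$ on which $\partial_1u_0\ge c_0>0$.

Place $W+1$ disjoint cubes of side $\rho\asymp W^{-1/d}$ in $\Omega_0$. In the concentric half of each, put a copy $b_j\ge0$ of a fixed smooth bump, scaled to height $c\rho^s$. For small $c$, all functions $h_t=\sum_jt_jb_j$ with $|t|\le1$ lie in $\mathcal K$. For small $c$, the Schauder estimate (Gilbarg and Trudinger, 2001, Theorem 8.32) also gives $\partial_1A_D(h_t)\ge c_0/2$ on $\Omega_0$.

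By the Borsuk–Ulam theorem, $e(h_t)=e(-h_t)$ for some $t$ with $|t|=1$. Hence $\Psi(h_t)=\Psi(-h_t)$ wherever $h_t=0$. The solutions $u_\pm=A_D(\pm h_t)$ satisfy
$$
(1-2\Delta)(u_+-u_-)=\nabla\cdot\big(h_t\nabla(u_++u_-)\big).
$$
Choose $j$ with $|t_j|=1$, and let $x^j$ be the center of cube $j$. Test the equation with
$$
\phi=\chi\,\sinh\big((x_1-x_1^j)/\sqrt2\big),
$$
where $\chi$ is a cutoff supported in cube $j$ and equal to $1$ on its concentric half.

The right side has modulus at least $c\rho^{s+d}$. The function $(1-2\Delta)\phi$ vanishes wherever $h_t\ne0$, and its $L^1$ norm is at most $C\rho^{d-1}$. Thus $|u_+-u_-|\ge c\rho^{1+s}$ at a point where $h_t=0$. This proves the first statement.

For the second, use $2N$ cubes. Let $h$ be the sum of the bumps in $N$ cubes that contain no sample point. Then $h$ and $0$ give the same data, whereas
$$
\langle A_D(h)-u_0,f\rangle=-\int h\,\nabla A_D(h)\cdot\nabla u_0\le-cN^{-s/d}.\qquad∎
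$$

### D.3 Proof of Theorem 5(1)

Kawamura, Ota, Rösnick and Ziegler (2014) construct a polynomial-time computable $g\in C^1([0,1]\times[-1,1])$ with the following property. The equation $\dot y=g(t,y)$, $y(0)=0$, has a solution on $[0,1]$, and every language in $\mathsf{PSPACE}$ reduces in polynomial time to approximating this solution to polynomially many bits.

Extend $g$ by reflection to be $4$-periodic in $y$, and put $h(t,x)=g(t,4x)/(4\kappa)$. For large $\kappa$ we have $h\in\mathcal K$ and $A_F(h)(t,0)=y(t)/4$. Table entries of $h$ are computable in polynomial time.

Under the hypothesis, Theorem 2(2) gives schemes of polynomial size with boundedly many levels. So true quantified Boolean formulas can be decided in a fixed level of $\mathsf{CH}$, with the scheme as advice.

As in Karp and Lipton (1980), guess the advice. Then verify, with a universal quantifier, that it is correct on variable-free formulas and respects the expansion of the outermost quantifier. This adds two levels and removes the advice. Hence $\mathsf{PSPACE}=\mathsf{CH}$. ∎

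### D.4 Proof of Theorem 5(2)

Suppose first that $\mathsf P\subseteq\mathsf{polyL}$. The Lax–Friedrichs scheme on a $q$-table has error $O(2^{-q/2})$ (Souganidis, 1985), and $A_-(h)$ is uniformly Lipschitz. The scheme runs in time polynomial in the length of the table. With $q=O(n)$, each output bit is therefore computable in space $\mathrm{poly}(n)$. Theorem 1(1) applies.

For the converse we make the equation simulate a Turing machine. This is a continuous form of the simulation of time by alternating space (Chandra, Kozen and Stockmeyer, 1981).

**Step 1: Moves.** Work on a torus of large integer side $\Lambda$, with coordinates $(\xi,\eta)$. Let $\mathcal S_t$ be the semigroup of $u_t=|u_\xi|-|u_\eta|$. It is monotone and commutes with translations and with the addition of constants.

It is also the value of a game in which the maximizer steers $\xi$ and the minimizer steers $\eta$, each at speed at most $1$ (Evans and Souganidis, 1984). Either player may commit to a constant velocity, so
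$$
\max_{|\xi'-\xi|\le t}\ \min_{|\eta'-\eta|\le t}g(\xi',\eta')\ \le\ \mathcal S_tg(\xi,\eta)\ \le\ \min_{|\eta'-\eta|\le t}\ \max_{|\xi'-\xi|\le t}g(\xi',\eta').\tag{6}
$$
Given sets $\mathcal X,\mathcal Y$ of integers, an integer radius $\rho\ge1$ and a number $B$, put
$$
\Phi(\xi,\eta)=-B\min\big(1,4\,\mathrm{dist}(\xi,\mathcal X)\big)+B\min\big(1,4\,\mathrm{dist}(\eta,\mathcal Y)\big).
$$
A *move* is the map
$$
V\mapsto V'=\mathcal S_{\rho+1/2}(V+\Phi)-\mathcal S_{\rho+1/2}\Phi .
$$
The subtracted function is explicit, because the two sides of (6) agree for $g=\Phi$. Monotonicity gives $\min V\le V'\le\max V$. The subtraction thus keeps the penalties from accumulating over many moves.

Say that $V$ *stores* a value at an integer point if it equals that value on the square of radius $1/4$ about the point. Suppose that $V$ stores a value at every point of $\mathcal X\times\mathcal Y$, and that its oscillation is at most $B$. For an integer point $(p,q)$, let
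$$
\mathcal X'=\mathcal X\cap[p-\rho,p+\rho],\qquad \mathcal Y'=\mathcal Y\cap[q-\rho,q+\rho].
$$
If both sets are nonempty and one is a singleton, then
$$
V'\text{ stores }\max_{\mathcal X'}\min_{\mathcal Y'}V\text{ at }(p,q).\tag{7}
$$

To see this, let $(\xi,\eta)$ be within $1/4$ of $(p,q)$. The window for $\eta'$ in (6) contains $\mathcal Y'$ and stays at distance at least $1/4$ from the rest of $\mathcal Y$. Each $\eta'$ in it is therefore within $1/4$ of $\mathcal Y'$ or carries the full penalty $B$. The same holds for $\xi'$.

Restricting $\xi'$ to $\mathcal X'$ in (6) gives $\mathcal S_{\rho+1/2}(V+\Phi)\ge\max_{\mathcal X'}\min_{\mathcal Y'}V$. Symmetrically, it is at most $\min_{\mathcal Y'}\max_{\mathcal X'}V$. These bounds agree. The case $V=0$ shows that $\mathcal S_{\rho+1/2}\Phi$ vanishes at $(\xi,\eta)$, which proves (7).

We may also add a chosen constant to each stored value, by adding a piecewise linear function supported in the squares of radius $1/2$.

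**Step 2: One step of a machine.** Take a language in $\mathsf P$ and an input of length $N$. View its one-tape machine as a cellular automaton on a sufficiently long cycle, and store every bit together with its negation.

There are then constants $w,k$ such that each new bit $v_i'$ is a conjunction of $k$ clauses. Each clause is a nonempty disjunction of old bits $v_j$ with $|j-i|\le w$, and the rule is periodic in $i$. We take the number of bits divisible by this period and by $2w+1$. After $\mathrm{poly}(N)$ steps, a fixed bit gives the answer.

Let $k'=(2w+1)k$ and $a=3k'+1$, and let $\Lambda$ be $a$ times the number of bits. Bit $v_i$ is stored at $(ai,0)$. The set of *rows* is always $\mathcal X=a\mathbb Z$, and $\mathcal Y$ is the current set of *columns*. One step of the automaton is performed as follows, with each move justified by (7).

1. A move of radius $3k'$ copies column $0$ to the columns $3,6,\dots,3k'$. The rows do not interact, since $a>3k'$. Label these columns by pairs $(e,l)$, where $e$ is a residue modulo $2w+1$ and $1\le l\le k$.
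2. Moves of radius $1$ slide the columns apart until their gaps exceed $wa$. Each column travels at most one unit per move and the gaps stay at least $3$, so values are only copied.
3. In column $(e,l)$, the windows $[i-w,i+w]$ with $i\equiv e$ partition the rows. In each window, subtract $1$ from the bits that are not in the $l$-th clause of $v_i'$. Then make a move of radius $wa$. Row $i\equiv e$ now stores the value of that clause, and all stored values lie in $\{-1,0,1\}$.
4. Slide the columns back. In column $(e,l)$, add $2$ to the rows with $i\not\equiv e$. A move of radius $3k'$ now stores the minimum over the columns, which is $v_i'$, at $(ai,0)$.

This takes a bounded number of operations and a bounded time. It increases the oscillation by at most $3$. We can therefore use a single $B=\mathrm{poly}(N)$ throughout.

**Step 3: The source term.** Start from zero and add a function that stores the initial configuration. The whole simulation then alternates free evolution with the addition of $J=\mathrm{poly}(N)$ explicit functions $c_j$.

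Let $D=\mathrm{poly}(N)$ bound the sum of their supremum norms and Lipschitz constants. Free evolution does not increase Lipschitz constants, so all intermediate functions are $D$-Lipschitz.

Replace each addition by a source $c_j(\xi,\eta)\chi(t)$, where $\chi$ is a triangular pulse of integral $1$ on an inserted time interval $[t_0,t_0+\tau]$. If $V$ is the ideal state before the addition, then
$$
V+c_j\int_{t_0}^t\chi\ \pm\ D(t-t_0)
$$
are a supersolution and a subsolution during the pulse. Each pulse thus contributes an error of at most $D\tau$. The errors add, because the evolution is nonexpansive in the supremum norm. Take $\tau=1/(8JD)$.

We obtain a source $F$ of Lipschitz norm $\mathrm{poly}(N)$. Its solution $U$, at a known point and time, is within $1/8$ of the answer bit. By padding the tape, we may assume that $\Lambda=\mathrm{poly}(N)$ exceeds this time.

The Hamiltonian is positively homogeneous. Hence
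$$
h(t,x)=\lambda F(\Lambda t,\Lambda x)\qquad\text{gives}\qquad A_-(h)(t,x)=\lambda\Lambda^{-1}U(\Lambda t,\Lambda x).
$$
Some $\lambda=1/\mathrm{poly}(N)$, depending only on $N$, ensures $h\in\mathcal K$. Evaluating $A_-(h)$ to accuracy $\lambda/(16\Lambda)$ then decides the input. Any entry of a $q$-table of $h$ is computable from the input in space $\mathrm{poly}(q,\log N)$.

**Step 4: Removing the advice.** Suppose that $\mathrm{Size}_{A_-}(\varepsilon)\le\mathrm{poly}(n)$. By Theorem 1(2) and Step 3, every language in $\mathsf P$ is decidable in polylogarithmic space, given an advice string of polylogarithmic length that depends only on $N$.

Apply this to the problem of evaluating a specified gate in a Boolean circuit with constant inputs. Encode the instances so that their length does not depend on the gate. Given a circuit, try all advice strings, aborting any run that exceeds the space bound or outlasts the number of configurations.

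Stop at the first string whose answers are consistent at every gate. Such a string exists, and consistent answers are the true values. The circuit value problem is therefore in $\mathsf{polyL}$. It is $\mathsf P$-complete under logarithmic-space reductions, so $\mathsf P\subseteq\mathsf{polyL}$. ∎
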